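# How far can graphon-based change-point detection be improved? Sharp limits under temporal dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Chen and Lin detect change-points in a dynamic network on $n$ nodes by estimating a piecewise Lipschitz graphon on each side of a time point and comparing the estimates row by row. With segments of length $D$, they need a squared signal of about $(nD)^{-1/2}$. We determine how far this requirement can be lowered when the snapshots need not be exactly independent. The main result is an example in which weak temporal dependence exchanges the two hypotheses: a dependent network without a change is indistinguishable from an independent network with a change, and conversely. Dependence is measured by a decoupling level $r$, where $r=0$ means independence. For networks with common latent positions and common pieces of width greater than $\delta$, we show that the minimax detection boundary is
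$$\Big(\frac{\min(r,D)}{nD}\Big)^{2/3}+\frac{\min(r,D)}{nD\delta}$$
up to constants. This holds for series of polynomial length when $2\le D\le n$, $\delta\gg(\log n)/n$ and $r\gtrsim(\log n)^{3/5}(nD)^{-1/5}$. Thus any fixed positive level of dependence makes detection at least as hard as row-wise estimation from independent snapshots.

## 1 Introduction

Social, biological and communication networks are now routinely recorded over time, and a basic question about such data is when their generating mechanism changes. One can answer it by estimating the mechanism before and after each time point, or by testing for a difference directly. In nonparametric problems testing is usually easier than estimation, so the first route appears wasteful. That comparison, however, rests on independent samples, and successive snapshots of one population are rarely exactly independent.

Zhao, Chen and Lin [13] take the first route. They estimate the link probability matrix in two adjacent windows of $h$ snapshots by modified neighborhood smoothing (MNBS), and they threshold the largest row-wise distance between the estimates. Their guarantee requires a squared signal of order $(\log n)^{1/2+\delta_0}(nh)^{-1/2}$, for a constant $\delta_0>0$. Although their model has independent snapshots, their analysis uses independence only inside a segment. Between the two windows it uses only the triangle inequality. We ask how much can be gained over their result, and whether the gain costs this robustness.

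We answer both questions in the parameter range stated in the abstract. Suppose, for illustration, that the segments share their latent positions and their pieces, and that the piece width is fixed.

- The exponent $1/2$ can be improved to $2/3$ with no assumption on the dependence between segments.
- It can be improved to $4/5$, up to a logarithm, if the snapshots are independent.
- Every improvement beyond $2/3$ is fragile. A procedure that achieves one in the independent model raises a false alarm, with probability tending to one, on a network whose dependence level tends to zero.

The optimal rate interpolates between $4/5$ and $2/3$ as the level grows to one, and then deteriorates until it reaches $n^{-2/3}$. Over the full graphon family of [13], which allows narrow pieces, their signal requirement is optimal up to logarithms when independence is assumed only within segments.

Section 2 reviews earlier work. Section 3 gives the example and Section 4 the matching procedures. Section 5 discusses what remains open, and all proofs are in the supplementary material.

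## 2 Related work

Neighborhood smoothing is due to Zhang, Levina and Zhu [12]. For a single network and narrow pieces, they prove a lower bound $(n\log n)^{-1/2}$ on the squared row-wise estimation error. They also report, crediting a referee, that spectral truncation has mean squared error $n^{-2/3}$; see also Xu [11]. A lower bound for estimation does not by itself restrict detection.

Minimax results for independent networks are given by Wang, Yu and Rinaldo [10] in the Frobenius norm, by Enikeeva and Klopp [2] in the operator norm, and by Ghoshdastidar et al. [4] for two samples. We borrow the inner product of two difference matrices from [10] and the spectral statistic from [2]. Padilla, Yu and Priebe [9] prove consistency for networks whose latent positions are dependent over time. These works do not give a row-wise boundary under temporal dependence.

The closest lower bound is that of Liu, Gao and Samworth [8, Section 4], for Gaussian vectors whose temporal covariances have total size at most $B$. The idea of confusing an unknown noise covariance with a random change of mean appears there. Their bounds match when $B\lesssim(\text{length}/\text{dimension})^{1/2}$. Our construction has no corresponding upper limit on the dependence. It also has to keep the edges within each snapshot independent, binary and generated by a graphon.

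Our measure of dependence is modeled on the decoupling inequality of Klein, Landau and Shucker [7] for Gaussian processes. One of our couplings consists of two independent signals about one binary variable. The existence of such signals is studied by Gutmann et al. [5] and Arieli et al. [1]; we need an explicit version that is nearly a product given the variable. Comparing a joint law with the product of its marginals by Hölder's inequality, as in [3], loses a multiplicative constant. Lemma 6.3 removes this loss, so that the comparison survives a product over $n$ nodes.

## 3 Dependence that imitates or conceals a change

As in [12, 13], $\mathcal F_{\delta;L}$ consists of the symmetric functions $f:[0,1]^2\to[0,1]$ for which $[0,1]$ splits into intervals, called pieces, of length greater than $\delta$, with $|f(x,y)-f(x',y)|\le L|x-x'|$ whenever $x,x'$ lie in one piece.

We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(T)}$. Change-points $\tau_1<\dots<\tau_J$ divide time into segments, the shortest of length $D^*$. Segment $j$ has link probability matrix $P_j=(f_j(\xi_i,\xi_{i'}))_{i,i'\le n}$, where $f_j\in\mathcal F_{\delta;L}$ and the $\xi_i$ are i.i.d. uniform on $[0,1]$. Given the latent positions, each snapshot has independent Bernoulli entries on and above the diagonal, with these means.

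The network is **aligned** if all segments have the same latent positions and the same pieces. Otherwise both may vary between segments, so that a single node can switch community. The signal is
$$\Delta^*=\min_j d_{2,\infty}(P_j,P_{j+1})^2,\qquad d_{2,\infty}(P,Q)=\max_i n^{-1/2}\|P_{i\cdot}-Q_{i\cdot}\|_2,$$
with $\Delta^*=\infty$ if $J=0$.

Throughout, $L,\gamma>0$ are fixed, $n\to\infty$, and
$$T\le n^\gamma,\qquad \delta<1,\qquad n\delta/\log n\to\infty.\tag{1}$$
Positive constants $c,C,C_1,C_2$ depend at most on $L$ and $\gamma$.

**Definition 3.1 (Dependence level).** A dynamic network has level at most $r\ge0$ if, conditionally on the latent positions,
$$E\prod_m F_m\le\prod_m\big(EF_m^{1+r}\big)^{1/(1+r)}\tag{2}$$
whenever the $F_m$ are nonnegative functions of the snapshots in disjoint time intervals.

Level $0$ is independence. By Hölder's inequality, an $m$-dependent sequence has level at most $m$, and every sequence has level at most $T-1$. Expanding (2) around constant functions shows that the maximal correlation between past and future is at most $r$. It also shows that the variance of a time average is at most $1+r$ times its value under independence.

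Define the rate
$$R_D(r)=\lambda^{2/3}+\frac{\lambda}{\delta},\qquad\text{where }\lambda=\frac{\min(r,D)}{nD}.$$

**Theorem 3.2 (Exchange of the hypotheses).** *Assume (1), $1\le D\le n$ and $r\ge n^{-1/2}$. For large $n$ there are $f_1,f_2\in\mathcal F_{\delta;L}$ with common pieces such that, on common latent positions,*
$$P\big(d_{2,\infty}(P_1,P_2)^2\ge cR_D(r)\big)\to1,$$
*and the following holds. Consider laws of the observed sequence $A^{(1)},\dots,A^{(2D)}$. Let the subscript $0$ mean that $f_1$ is used throughout, and the subscript $1$ that $f_1$ changes to $f_2$ after time $D$.*

*(a) Let $r\le1$, and let $\mathbb P_0,\mathbb P_1$ be the laws with independent snapshots. There are networks $\mathbb Q_0,\mathbb Q_1$ of level at most $r$, each having independent snapshots within each half, such that*
$$\mathrm{TV}(\mathbb Q_0,\mathbb P_1)\to0\qquad\text{and}\qquad \mathrm{TV}(\mathbb Q_1,\mathbb P_0)\to0.$$

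*(b) Let $r>1$. There are networks $\mathbb Q_0,\mathbb Q_1$ of level at most $r$ with $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$.*

The paired laws agree exactly outside an event of superpolynomially small probability. In part (a), a procedure that is right on both independent networks is therefore wrong on both dependent ones. In particular, adaptation to $r\le 1$ is impossible: protection against false alarms at level $r$ costs a signal of order $R_D(r)$ even when the data are independent.

The mechanism is as follows. A group of about $nw$ nodes connects to other nodes with probability about $1/2\pm\epsilon$, the sign depending on the other node. At the change-point these signs are redrawn. A sign that persists induces a correlation of order $nwD\epsilon^2$ between the two halves, and dependence of that level can cancel this correlation or create it. The graphon family permits either $w\asymp\epsilon$ or $w\asymp\delta$, which gives the two terms of $R_D(r)$.

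**Remark 3.3 (A barrier within the independent model).** Let $\Phi$ map windows of at most $D$ snapshots into any metric space. Suppose that, on independent snapshots without a change, $\Phi$ lies with probability $1-o(1)$ within $\theta/2$ of a point determined by the link probability matrix. This is how the threshold in [13] is justified. Under $\mathbb Q_0$, the summaries on the two sides of time $D$ are then within $\theta$ of each other with probability $1-o(1)$. Hence the same is true under $\mathbb P_1$. Taking $r=1$, no statistic calibrated in this way flags the true change-point of size $cR_D(1)$, whatever the summary and the metric.

## 4 Multiple change-point detection at the optimal rate

### 4.1 Screening statistics and a thresholding rule

Fix a window length $h$ and a level $r$, and put
$$\lambda=\frac{\min(r,h)}{nh},\qquad w=\min(\lambda^{1/3},\delta),\qquad k=\lfloor nw/10\rfloor.\tag{3}$$
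Write $\bar A_I$ for the average of the snapshots in a time interval $I$, and $\|\cdot\|$ for the Euclidean or operator norm.

***Screening for aligned networks.*** For $h\ge2$, split $(t-h,t]$ into intervals $I_1,I_2$ and $(t,t+h]$ into intervals $I_3,I_4$, each of length at least $h/3$. For $h=1$, take $I_1=I_2=\{t\}$ and $I_3=I_4=\{t+1\}$. Let $Y=\bar A_{I_1}-\bar A_{I_3}$ and $Y'=\bar A_{I_2}-\bar A_{I_4}$, and define
$$V(t)=\max_{S,S'}\frac1n\sum_{j\notin S\cup S'}\Big(\frac1k\sum_{i\in S}Y_{ij}\Big)\Big(\frac1k\sum_{i\in S'}Y'_{ij}\Big).$$
The maximum is over disjoint sets of $k$ nodes. A polynomial-time alternative is
$$V_{\rm op}(t)=\|\bar A_{(t-h,t]}-\bar A_{(t,t+h]}\|^2/(nk).$$

***Screening for general networks.*** Use (3) with $r=1$, and let $K=\lceil2/w\rceil$. Given a window average $\bar A$, delete row and column $i$, and let $\Pi_i$ project onto the $2K$ eigenvectors of the remaining matrix with the largest absolute eigenvalues. Set $\hat P_{i,-i}=\Pi_i\bar A_{i,-i}$ and $\hat P_{ii}=\bar A_{ii}$. This is a leave-one-out form of the spectral truncation in [11, 12]. Following [13], let $V_{\rm est}(t)$ be the squared $d_{2,\infty}$ distance between the estimates from $(t-h,t]$ and $(t,t+h]$.

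***Thresholding.*** Scan $t=h,\dots,T-h$ in order. When the statistic exceeds the threshold, declare a change-point at $t$ and resume at $t+2h-1$.

### 4.2 Theoretical guarantees and the detection boundary

A procedure succeeds if $\hat J=J$ and $|\hat\tau_j-\tau_j|<h$ for every $j$. Its **risk at signal $\Delta$** is the probability that $\Delta^*\ge\Delta$ and it does not succeed. Put
$$r_h=(\log n)^{3/5}(nh)^{-1/5}.$$

**Theorem 4.1 (Consistency for aligned networks).** *Assume (1), $1\le h\le n$ and $r\ge r_h$. The procedure based on $V$ with threshold $C_1R_h(r)$ has risk $o(1)$ at signal $C_2R_h(r)$, uniformly over aligned networks of level at most $r$ with $D^*\ge2h$. If $r\ge1$, the same holds for $V_{\rm op}$.*

**Theorem 4.2 (Consistency when nodes may switch).** *Assume (1) and $1\le h\le n$. The procedure based on $V_{\rm est}$ with threshold $C_1R_h(1)$ has risk $o(1)$ at signal $C_2R_h(1)$, uniformly over networks with $D^*\ge2h$ whose snapshots are independent within each segment, given the latent positions. Alignment is not required, and dependence between segments is unrestricted. For $h=1$, no temporal independence is required.*

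We say that a class of networks has **detection boundary** $R$ if some procedure has maximal risk $o(1)$ at signal $CR$, while every procedure has maximal risk at least $1/2-o(1)$ at signal $cR$.

**Corollary 4.3 (Detection boundaries).** *Assume (1) and $2\le D\le n$. Let $h=\lfloor D/2\rfloor$, and let $T=2D$ or $T\ge3D$. Among networks with $D^*\ge D$, the detection boundaries are as follows.*

| | Class | Boundary |
|---|---|---|
| (a) | Aligned, level at most $r$, where $r\ge r_h$ | $R_D(r)$ |
| (b) | Aligned or not, independent within segments | $(nD)^{-2/3}+(nD\delta)^{-1}$ |
| (c) | Aligned or not, arbitrary temporal dependence | $n^{-2/3}+(n\delta)^{-1}$ |

*The lower bounds hold already for estimating $J$. In case (c), the upper bound recovers every change-point exactly.*

Case (c) concerns the exact recovery with $h=1$ highlighted in [13]. It survives arbitrary temporal dependence down to the stated signal, and longer segments do not lower that signal.

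**Remark 4.4 (Comparison with MNBS).** The conditions of [13] allow $h\log n\le n$, $D=2h+1$ and $\delta=(\log n)/\sqrt{nh}$. For these values,
$$R_D(1)\ge\frac{1}{3\sqrt{nh}\,\log n}.$$
The probability bounds in the proof of [13, Theorem 4.1] hold throughout class (b). On that class, their signal requirement can be reduced by a factor of order at most $(\log n)^{3/2+\delta_0}$. For fixed $\delta$, it can be reduced to $(nh)^{-2/3}$ and no further.

**Remark 4.5 (Detection versus estimation).** The proof of Theorem 4.2 estimates a link probability matrix from $D$ independent snapshots with squared row-wise error $O(R_D(1))$. An error of $o_P(R_D(1))$ is not attainable uniformly, since it would separate $\mathbb Q_0$ from $\mathbb P_1$. So for every fixed $r>0$, boundary (a) has the order of the optimal estimation error. For independent aligned networks and fixed $\delta$, Theorem 4.1 with $r=r_h$ needs only the polynomially smaller signal $(\sqrt{\log n}/(nh))^{4/5}$.

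## 5 Conclusion

Detection by graphon estimation loses a polynomial factor when the snapshots are exactly independent, but no procedure can recover that factor while remaining valid at a fixed positive dependence level. Our examples use nonstationary dependence between different edges, over lags up to $2D$. They do not apply to narrower models, such as independent autoregressive edges [6].

We have not determined the boundary for $r<r_h$, or its full dependence on $r$ for networks that are not aligned. The procedures use $L$ and $\delta$, and the statistic needed for $r<1$ involves an exhaustive search.

## References

[1] I. Arieli, Y. Babichenko, F. Sandomirskiy and O. Tamuz. Feasible joint posterior beliefs. *J. Polit. Econ.*, 2021.

[2] F. Enikeeva and O. Klopp. Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

[3] A. R. Esposito and M. Mondelli. Concentration without independence via information measures. arXiv:2303.07245.

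[4] D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.*, 2020.

[5] S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp. Existence of probability measures with given marginals. *Ann. Probab.*, 1991.

[6] B. Jiang, J. Li and Q. Yao. Autoregressive networks. *J. Mach. Learn. Res.*, 2023.

[7] A. Klein, L. J. Landau and D. S. Shucker. Decoupling inequalities for stationary Gaussian processes. *Ann. Probab.*, 1982.

[8] H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.*, 2021.

[9] O. H. Madrid Padilla, Y. Yu and C. E. Priebe. Change point localization in dependent dynamic nonparametric random dot product graphs. arXiv:1911.07494.

[10] D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.*, 2021.

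[11] J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

[12] Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

[13] Z. Zhao, L. Chen and L. Lin. Change-point detection in dynamic networks via graphon estimation. arXiv:1908.01823.

## 6 Supplementary material: proofs of the theorems

A centered vector $U\in\mathbb R^d$ has *proxy* $\sigma^2$ if $Ee^{\langle x,U\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$.

**Proposition 6.1 (Sub-Gaussian bounds).**

1. *A centered Bernoulli variable has proxy $1/4$.*
2. *If $U\in\mathbb R^d$ has proxy $1$, then $Ee^{z\|U\|^2}\le(1-2z)^{-d/2}\le e^{2zd}$ for $0\le z\le1/4$.*
3. *If a network has level at most $r$, and each $Z_t$ is a function of $A^{(t)}$ with proxy $\sigma^2$, then the average of $Z_t$ over an interval $I$ has proxy $\sigma^2\min(1+r,|I|)/|I|$.*

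The first claim is Hoeffding's lemma. The second follows by writing $e^{z\|U\|^2}$ as a Gaussian integral. The third follows by applying (2), or Hölder's inequality, to exponentials.

### 6.1 The lower bound

Let $\mu_s$, for $s=\pm1$, be the law of finitely many independent signs $x_e$ with means $s\theta_e$, where $\theta_e\ge0$ and $\sum_e\theta_e^2\le v$. Let $M=(\mu_++\mu_-)/2$.

**Lemma 6.2 (Two exact couplings).** *If $v>0$ is below an absolute constant, there are couplings $\pi_s$ of $(\mu_s,\mu_s)$ and $\pi_{ss'}$ of $(\mu_s,\mu_{s'})$ with*
$$\frac12\sum_s\pi_s=M\otimes M,\qquad \frac14\sum_{s,s'}\pi_{ss'}=\frac12\sum_s\mu_s\otimes\mu_s.\tag{4}$$
*Each has a positive density $\rho$ with respect to the product $\mu$ of its two marginals, and $E_\mu e^{(c/v)|\log\rho|}\le2$ for an absolute constant $c>0$.*

*Proof.* Put $\ell(x)=\sum_e x_e\operatorname{artanh}\theta_e$ and $a(x)=\tanh\ell(x)$. Then $\mu_s=(1+sa)M$, and $a$ has a symmetric distribution under $M$. Under $\mu_s$, we have $|E\ell|\le2v$, and $\ell-E\ell$ has proxy $4v$. Hence, for an absolute $c_1>0$,
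$$Ee^{c_1\ell^2/v}\le2\quad\text{under }\mu_+,\ \mu_-\text{ and }M.\tag{5}$$
By (5) and Jensen's inequality, the moment bound will follow from
$$|\log\rho(x,y)|\le C\{v+\ell(x)^2+\ell(y)^2\}.\tag{6}$$
Since $1-\tanh z\ge e^{-2z}$ for $z\ge0$, (5) also gives, for small $v$,
$$M(|a|\ge u)\le2e^{-c_1(\operatorname{artanh}u)^2/v}\le v(1-u),\qquad 1/4\le u<1.\tag{7}$$

*First coupling.* Let $H_0=M(|a|\le1/4)$ and $H(u)=M(|a|<u)+\frac12M(|a|=u)$. With $a=a(x)$, $a'=a(y)$ and $u=\max(|a|,|a'|)$, define
$$g(x,y)=\begin{cases}(a+a')/H_0,&u\le1/4,\\ a/H(u),&u>1/4,\ |a|>|a'|,\\ a'/H(u),&u>1/4,\ |a'|>|a|,\\ (a+a')/(2H(u)),&u>1/4,\ |a|=|a'|.\end{cases}$$
Fix $x$ and integrate over $y\sim M$. The coefficient of $a$ has mean one. The coefficient of $a'$ depends on $y$ only through $|a'|$, so that term integrates to zero. Thus $\int g(x,y)M(dy)=a(x)$, and the same holds with $x,y$ exchanged. Consequently
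$$\pi_s=(1+sg)\,M\otimes M$$
has both marginals equal to $\mu_s$ and satisfies (4). Its density is
$$\rho=\frac{1+sg}{(1+sa)(1+sa')}.$$

If $u\le1/4$, then $H_0\ge1-v$ gives $|g|\le2/3$, so $\rho\ge1/5$. Moreover,
$$|\rho-1|=\frac{|s(a+a')(H_0^{-1}-1)-aa'|}{(1+sa)(1+sa')}\le C(v+|aa'|),$$
which gives (6).

If $u>1/4$, then (7) gives $1-|g|\ge H(u)-u\ge(1-u)/2$. Put $z=\operatorname{artanh}u\ge1/4$. All three factors in $\rho$ lie in $[e^{-2z}/2,2]$, so $\rho>0$ and $|\log\rho|\le3(2z+\log2)\le Cz^2$. This again gives (6).

*Second coupling.* Let $\omega=E_M|a|\le C\sqrt v\le1/4$. Define the probability measure $\nu=(1-|a|)M/(1-\omega)$ and the functions $\psi_s=s(1-\nu/\mu_s)$. Then $E_{\mu_s}\psi_s=0$ and $\frac12\sum_s\psi_s\mu_s=aM$. Therefore
$$\pi_{ss'}=\{1+\psi_s(x)\psi_{s'}(y)\}\,\mu_s\otimes\mu_{s'}$$
has the required marginals. Its average over $s,s'$ is
$$M\otimes M+(aM)\otimes(aM)=\tfrac12\sum_s\mu_s\otimes\mu_s.$$

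We have $e^{-2|\ell|}\le\nu/\mu_s\le(1-\omega)^{-1}$ and $\omega/(1-\omega)\le1-e^{-2\omega}$. With $z=2\omega+2\max(|\ell(x)|,|\ell(y)|)$, it follows that $|\rho-1|\le(1-e^{-z})^2<1$. Hence
$$|\log\rho|\le z-\log(2-e^{-z})\le z^2,$$
where the last inequality follows by differentiation. This proves (6). ∎

**Lemma 6.3 (Decoupling without a multiplicative loss).** *Let $\pi$ be a law on a product of three finite sets, with positive density $\rho$ with respect to the product of its marginals. Take expectations and norms under this product. If $Ee^{q|\log\rho|}\le2$ and $q$ exceeds an absolute constant, then*
$$E[\rho F_1F_2F_3]\le\prod_{m=1}^3\|F_m\|_{1+C/q}$$
*for all nonnegative functions $F_m$ of the respective coordinates, where $C$ is absolute.*

*Proof.* Normalize $EF_m=1$. Put
$$\alpha=\frac1{q-1}\le1,\qquad e_m=\frac{EF_m^{1+\alpha}-1}{\alpha},\qquad e_*=\max_m e_m,\qquad N=\prod_m\|F_m\|_{1+\alpha}.$$
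Then $N\ge(1+\alpha e_*)^{1/(1+\alpha)}$. We first show that, for an absolute $\kappa\ge2$,
$$E[\rho F_1F_2F_3]\le N^\kappa.\tag{8}$$
If $e_*\ge1$, then $N\ge2^{1/q}$, and Hölder's inequality bounds the left side by $2^{1/q}N\le N^2$.

Suppose $e_*<1$. For $x\ge-1$, let
$$\Theta(x)=\{(1+x)^{1+\alpha}-1-(1+\alpha)x\}/\alpha,$$
so that $E\Theta(F_m-1)=e_m$. Since $\Theta(0)=\Theta'(0)=0$ and $\Theta''$ is nonincreasing, $\Theta(x)/x^2$ is nonincreasing. Hence $G_m=|F_m-1|/\sqrt{e_m}$, taken to be zero if $e_m=0$, satisfies $E\Theta(G_m)\le1$.

For $x\ge0$ we have $\Theta''(x)\ge1/(1+x)$, so $\Theta(2)\ge3\log3-2>1$. Jensen's inequality gives $EG_m\le2$. It follows that
$$\|1+G_m\|_{1+\alpha}\le E(1+G_m)^{1+\alpha}=1+(1+\alpha)EG_m+\alpha E\Theta(G_m)\le(1+3\alpha)E(1+G_m).$$
Let $B=\prod_m(1+G_m)$. Using $1+|\rho-1|\le e^{|\log\rho|}$ and Hölder's inequality,
$$E[|\rho-1|B]\le2^{1/q}\|B\|_{1+\alpha}-EB\le27\{2^{1/q}(1+3\alpha)^3-1\}\le C\alpha.$$
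Expand $F_1F_2F_3$ in the variables $F_m-1$. The constant and linear terms are orthogonal to $\rho-1$, because $\pi$ has the given marginals. Each of the four other terms is at most $e_*B$ in absolute value. Thus
$$E[\rho F_1F_2F_3]\le1+4C\alpha e_*\le(1+\alpha e_*)^{4C}\le N^{8C},$$
where we take $C\ge1$. This proves (8).

Finally, define $p$ by $1-1/p=\kappa/q$. Interpolation between $L^1$ and $L^p$ gives $\|F_m\|_{1+\alpha}^\kappa\le\|F_m\|_p$, and $p\le1+2\kappa/q$ when $q\ge2\kappa$. ∎

**Lemma 6.4 (Level of the couplings).** *Let $(X,Y)$ follow a coupling from Lemma 6.2. Assign times to the coordinates so that those of $X$ all precede those of $Y$. If $v$ is below an absolute constant, the resulting sequence has level at most $Cv$.*

*Proof.* Among disjoint time intervals, at most one meets both $X$ and $Y$. Let $Z_2$ consist of its coordinates, and let $Z_1,Z_3$ consist of the earlier and later coordinates. If there is no such interval, take $Z_1=X$, $Z_3=Y$ and $Z_2$ empty. Coordinates within $Z_1$ are independent, and so are those within $Z_3$. Norms therefore factor over intervals in these blocks, and it suffices to prove (2) for the three blocks.

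The product of their marginals is $\rho_2\mu$, where $\rho_2=E_\mu[\rho\mid Z_2]$. The function $x\mapsto e^{Q|\log x|}$ is convex for $Q\ge1$. For $q=c/(4v)\ge1$, the Cauchy–Schwarz and Jensen inequalities give
$$E_{\rho_2\mu}e^{q|\log(\rho/\rho_2)|}\le E_\mu e^{(q+1)(|\log\rho|+|\log\rho_2|)}\le E_\mu e^{2(q+1)|\log\rho|}\le2.$$
Now apply Lemma 6.3. ∎

*Proof of Theorem 3.2.* Let $\lambda=\min(r,D)/(nD)$. In this proof, put $w=\min(\lambda^{1/3},2\delta)$ and $\epsilon^2=c_0^2\lambda/w$, where $c_0\le L$ is a small constant. Then
$$w\to0,\qquad \epsilon\to0,\qquad nw/\log n\to\infty,\qquad \lambda/w\ge R_D(r)/3.$$

*The graphons.* Split $[1/2,1]$ into four equal intervals, labeled by the four sign pairs $(s,s')$. Let $\eta$ be a symmetric tent of height one on each interval, and zero on $[0,1/2]$. On the interval labeled $(s,s')$, put $\eta_1=s\eta$ and $\eta_2=s'\eta$, and set both to zero elsewhere. These functions are $16$-Lipschitz.

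Let $\phi(x)=(1-x/w)_+$ if $w=\lambda^{1/3}$, and $\phi=1_{[0,w)}$ otherwise. Define
$$f_m(x,y)=\frac12+\frac\epsilon2\{\phi(x)\eta_m(y)+\eta_m(x)\phi(y)\},\qquad m=1,2.$$
In the first case $\epsilon=c_0w$, and the Lipschitz constant is at most $c_0/2+8\epsilon$. In the second it is at most $8\epsilon$ on the pieces $[0,2\delta)$ and $[2\delta,1]$. Thus $f_m\in\mathcal F_{\delta;L}$ for large $n$.

Since $\int(\eta_1-\eta_2)^2=1/3$, with probability tending to one we have $n^{-1}\sum_j(\eta_1-\eta_2)^2(\xi_j)\ge1/4$ and some $\xi_i\le w/2$. Row $i$ then gives
$$d_{2,\infty}(P_1,P_2)^2\ge\epsilon^2/64\ge cR_D(r).$$

*Part (a).* Let $S=\{i:\xi_i<w\}$. For each $j$ with $\xi_j\ge1/2$, let $(s_j,s'_j)$ be the label of its interval. Let $X_j$ and $Y_j$ collect the signs $2A^{(t)}_{ij}-1$, $i\in S$, over the first and second halves. With independent snapshots, their laws are of the form $\mu_\pm$, with
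$$\theta_{(i,t)}=\epsilon\phi(\xi_i)\eta(\xi_j).$$
All other edges are fair coins under both graphons.

On the event $\mathcal E=\{|S|\le2nw\}$, we have $\sum\theta_{(i,t)}^2\le2nwD\epsilon^2=2c_0^2r$. On this event, draw $(X_j,Y_j)$ from $\pi_{s_j}$ to define $\mathbb Q_0$, and from $\pi_{s_js'_j}$ to define $\mathbb Q_1$. Do this independently over $j$, and draw all other edges independently. Outside $\mathcal E$, use independent snapshots.

Given $\xi$, each half consists of independent snapshots from the correct graphon. Inequality (2) is preserved when independent sequences are combined: apply it to one sequence with the others fixed, and then to the resulting conditional norms. By Lemma 6.4, both networks have level at most $2Cc_0^2r\le r$.

Now condition on the positions below $1/2$ and, for every other node, on its position relative to its interval. This determines $\mathcal E$ and all the $\theta_{(i,t)}$, while the labels remain independent and uniform. On $\mathcal E$, the blocks $(X_j,Y_j)$ are independent over $j$. By (4), their laws are
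$$M\otimes M\ \text{ under }\mathbb Q_0\text{ and }\mathbb P_1,\qquad \tfrac12\sum_s\mu_s\otimes\mu_s\ \text{ under }\mathbb Q_1\text{ and }\mathbb P_0.$$
Both total variation distances are therefore at most $P(\mathcal E^c)\le e^{-nw/3}$.

*Part (b).* Put $b=\lfloor(1+\min(r,D))/2\rfloor\ge\min(r,D)/3$ and $D_0=\lceil D/b\rceil\le6/(n\lambda)$. Run the preceding construction with $D_0$ snapshots per half. Since $2nwD_0\epsilon^2\le12c_0^2$, it yields two networks of level at most $1$, one with a change and one without, whose total variation distance tends to zero.

Repeat each snapshot consecutively, at most $b$ times, so that each half has length $D$. This does not increase total variation. To check the level, number the disjoint time intervals in order and group them by their index modulo $b$. Intervals in one group involve disjoint intervals of original snapshots. Hölder's inequality over the groups gives
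$$E\prod_mF_m\le\prod_{\text{groups}}\Big(E\prod_{m\in\text{group}}F_m^b\Big)^{1/b}\le\prod_m\|F_m\|_{2b}.$$
Since $2b\le1+r$, the level is at most $r$. ∎

### 6.2 The upper bounds

**Lemma 6.5 (Inner products under dependence).** *Let $U,U'\in\mathbb R^d$, with $d\le n$, each have proxy $\sigma^2$. Suppose that, for some $0<r\le1$,*
$$E[F(U)G(U')]\le\|F(U)\|_{1+r}\|G(U')\|_{1+r}\quad\text{for all }F,G\ge0.$$
*Then $P(|\langle U,U'\rangle|>32\sigma^2rn)\le2e^{-r^2n}$.*

*Proof.* Take $\sigma=1$, $p=1+r$ and $\zeta=r/16$. For an independent standard Gaussian vector $g$, set $F_g(u)=\exp(\sqrt\zeta\langle g,u\rangle-\zeta\|u\|^2/2)$. Then
$$Ee^{\zeta\langle U,U'\rangle}=E_gE[F_g(U)F_g(U')]\le\big(E_g\|F_g(U)\|_p^2\big)^{1/2}\big(E_g\|F_g(U')\|_p^2\big)^{1/2}.$$
Let $\tilde U$ be an independent copy of $U$. Jensen's inequality, integration over $g$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}\big(E_g\|F_g(U)\|_p^2\big)^p&\le E\exp\Big\{p^2\zeta\langle U,\tilde U\rangle+\tfrac12pr\zeta(\|U\|^2+\|\tilde U\|^2)\Big\}\\&\le\big(Ee^{2p^4\zeta^2\|U\|^2}\big)^{1/2}\,Ee^{pr\zeta\|U\|^2}\le e^{r^2n}.\end{aligned}$$
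The last step uses Proposition 6.1, since both coefficients of $\|U\|^2$ are at most $r^2/8$. The same bound holds for $U'$, so $Ee^{\zeta\langle U,U'\rangle}\le e^{r^2n}$. Apply Markov's inequality, and repeat with $-U'$. ∎

The two consistency proofs share the following three observations.

**Thresholding.** Call $t$ *flat* if $|t-\tau_j|\ge h$ for all $j$. It suffices that the statistic be at most the threshold at flat points and exceed it at change-points. The first declaration then lies in $[\tau_1-h+1,\tau_1]$. Scanning resumes in $[\tau_1+h,\tau_1+2h-1]$, before $\tau_2$, and the argument repeats.

**Neighbors.** With the choices (3), $nw/\log n\to\infty$. Given $\xi_i$, another node lies in the same piece and within distance $w$ with probability at least $w$. By Chernoff's bound, with probability at least $1-nTe^{-(n-1)w/8}$, every node has $4k$ such neighbors in every segment. We condition on latent positions with this property.

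**Operator norm.** Let $W_I=\bar A_I-E\bar A_I$, where $|I|=h$ and the snapshots in $I$ have level at most $r$. For a unit vector $x$, Proposition 6.1 shows that $x^\top W_Ix$ has proxy $\min(1+r,h)/(2h)$. A union bound over a $1/4$-net of size $9^n$ gives
$$P\big(\|W_I\|^2>Cn\min(1+r,h)/h\big)\le e^{-n}.\tag{9}$$

*Proof of Theorem 4.1.* Write $R=R_h(r)$, $r'=\min(r,1)$ and $\sigma^2=\min(1+r,h)/(kh)$. For large $n$,
$$w^2\le R,\qquad \sigma^2r'\le2n\lambda/k\le40R,\qquad (r')^2n\ge nw\log n\ge10k\log n.\tag{10}$$
The third statement uses $r\ge r_h$ if $r\le1$, and $w\le n^{-1/3}$ otherwise.

Fix $t,S,S'$. For $I\in\{I_1,I_3\}$, let $U_I$ be the average of the rows of $W_I$ in $S$, restricted to columns outside $S\cup S'$. For $I'\in\{I_2,I_4\}$, define $U'_{I'}$ in the same way using $S'$. By Proposition 6.1, these vectors have proxy $\sigma^2$.

Each pair $(U_I,U'_{I'})$ satisfies the hypothesis of Lemma 6.5 with $r'$. For disjoint intervals this follows from (2), or from the Cauchy–Schwarz inequality if $r>1$. If $I=I'$, then $h=1$, and the vectors are independent because they use disjoint edges of one snapshot. There are at most $4Tn^{2k}$ pairs. By (10), outside an event of probability $8Tn^{-8k}=o(1)$,
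$$|\langle U_I,U'_{I'}\rangle|\le CnR\quad\text{for all of them}.$$
Hence $V(t)\le C_1R$ at every flat point.

At a change-point $\tau_j$, let $G=P_j-P_{j+1}$, and let row $i$ have the largest squared norm $n\Delta$. Split $4k$ neighbors of $i$ into two sets of size $2k$. The columns in one of these sets carry at most half of $\|G_{i\cdot}\|^2$. Split that set into $S,S'$.

Let $z$ be $G_{i\cdot}$ restricted to the remaining columns, so that $n\Delta/2\le\|z\|^2\le n\Delta$. Let $m,m'$ be the restricted averages of the rows of $G$ in $S,S'$. By alignment, both are within $2Lw\sqrt n$ of $z$. If $\Delta\ge R$, then $\|m\|,\|m'\|\le C\sqrt{n\Delta}$ and
$$\langle m,m'\rangle/n\ge\Delta/2-C\sqrt{\Delta R}-CR.$$
The sets $S,S'$ are fixed given the latent positions. Thus each of the four linear terms, such as $\langle m,U'_{I'}\rangle$, is at most
$$\sigma r'\sqrt n\max(\|m\|,\|m'\|)\le Cn\sqrt{\Delta R}$$
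in absolute value, except with probability $2e^{-(r')^2n/2}$. By (10), with probability $1-o(1)$, every change-point satisfies
$$V(\tau_j)\ge\Delta/2-C\sqrt{\Delta R}-CR.$$
This exceeds $C_1R$ when $\Delta\ge C_2R$ and $C_2$ is large.

For $r\ge1$, (9) bounds the noise in $V_{\rm op}^{1/2}$ by $C\sqrt R$ at all times, with probability $1-o(1)$. At a change-point,
$$\|G\|\ge\|G1_S\|/\sqrt k\ge\sqrt{nk}\,(\sqrt\Delta-2Lw).$$
The same separation follows. ∎

*Proof of Theorem 4.2.* Consider a window inside one segment, with average $\bar A=P+W$. By (9) at level zero, $\|W\|\le C\sqrt{n/h}$ with probability at least $1-e^{-n}$.

Cut the pieces into at most $K$ cells of length at most $w$. Then $P$ is entrywise within $2Lw$ of a matrix of rank at most $K$. Since $w^3\le1/(nh)$, its singular values satisfy
$$s_{2K+1}(P)\le2Lwn/\sqrt K\le2L\sqrt{n/h}.$$
Let $P^{-i}$ be $P$ without row and column $i$. By Weyl's inequality,
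$$\|(I-\Pi_i)P^{-i}\|\le s_{2K+1}(P)+2\|W\|\le C\sqrt{n/h}.$$
If $S$ consists of $k$ neighbors of $i$, then $P_{i,-i}$ is within $Lw\sqrt n$ of $P^{-i}1_S/k$. Therefore
$$\|(I-\Pi_i)P_{i,-i}\|\le Lw\sqrt n+C\sqrt{n/(hk)}.$$

The vector $W_{i,-i}$ is independent of $\Pi_i$ and has proxy $1/(4h)$. By Proposition 6.1, each of $\|\Pi_iW_{i,-i}\|^2$ and $W_{ii}^2$ is at most $2K/h$, except with probability $e^{-K}$. Since $K\ge n^{1/3}$, a union bound gives, with probability $1-o(1)$,
$$d_{2,\infty}(\hat P,P)^2\le C\Big(w^2+\frac1{hk}+\frac K{nh}\Big)\le CR_h(1)$$
for all windows inside segments. The triangle inequality now separates flat points from change-points. No joint law of two windows has been used, and for $h=1$ each window is a single snapshot. ∎

*Proof of Corollary 4.3.* Since $R_h(r)\le3R_D(r)$, the upper bounds in (a) and (b) follow from Theorems 4.1 and 4.2. For (c), use Theorem 4.2 with window length one.

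For the lower bounds, first let $T=2D$. Theorem 3.2 gives two members of the class with different values of $J$, total variation distance $o(1)$, and the required signal with probability $1-o(1)$. Use the given $r$ in (a), the pair $(\mathbb P_0,\mathbb Q_1)$ with $r=1$ in (b), and $r=D$ in (c). For any estimator of $J$, the two risks sum to at least $1-o(1)$.

If $T\ge3D$, append a segment of empty graphs to both networks. This adds one change-point, with signal at least $1/16$, to each. It alters neither their dependence level nor their total variation distance. ∎
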